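# On a Simple Analysis of Greedy Sensor Selection in Linked Information Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Aggarwal, Bar-Noy and Shamoun select sensors under a budget by repeatedly adding the affordable sensor with the best error reduction per unit cost, and then comparing the result with the best affordable single sensor. They show that this method attains at least $(e-1)/(2e-1)\approx 0.387$ of the optimal error reduction, by appealing to an analysis of generalized maximum coverage. In this paper, we give a short, self-contained proof in the same model, with positive costs and links that never increase the error. The proof averages one inequality over the run of the algorithm. It uses no recurrence, no exponential estimate and no auxiliary optimization problem, and it yields the slightly better factor $2/5$. Larger factors are known through much longer arguments, so our contribution is the proof rather than the constant.**

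## I. Introduction

The readings of one sensor can often be estimated from those of another. When only some of the streams can be collected, it is natural to choose the sensors that best predict the rest. Aggarwal, Bar-Noy and Shamoun [1] model this choice on a graph of predictive links. Their main theorem (Theorem 2 of [1]) states that a greedy algorithm achieves a fraction $(e-1)/(2e-1)$ of the optimal error reduction.

The proof sketched in [1] translates the problem into generalized maximum coverage and invokes the analysis of Cohen and Katzir [2]. The simplest direct proof that we know of is contained in Lemmas 4 and 5 of Feldman, Nutov and Shoham [3]. It stops the run when some optimal sensor ceases to fit, derives a recurrence for the remaining gap, and solves the recurrence with an exponential estimate.

The goal of this paper is to show that the recurrence is unnecessary. Scale the value of the output to 1. At any point of the run, the value $f$ collected so far and the residual value $r$ of the costliest optimal sensor both lie in $[0,1]$. Therefore,

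$$f+r\le 1+fr .$$

The product $fr$ is small on average. While that sensor is affordable, a large $r$ forces the algorithm to gain value quickly, and $f$ cannot be large and grow quickly for long. Two telescoping sums make this precise and give the factor $2/5$.

This paper is organized as follows. Section II states the model. Section III describes the algorithm and gives the proof. Section IV compares the proof with earlier work, and Section V concludes.

## II. The Sensor Selection Problem

In this section, we recall the maximization problem of [1]. The sensors $V=\{v_1,\dots,v_n\}$ are the vertices of a simple directed graph. Sensor $v_j$ has a cost $c(v_j)>0$, an importance $u_j\ge 0$, and an error $q_j\ge 0$ that is incurred when it is not predicted at all. A link from $v_i$ to $v_j$ has a prediction error $p_{ij}$. As in [1], we assume that $0\le p_{ij}\le q_j$.

Let $g_{ij}\ge 0$ be the error reduction that $v_i$ offers to $v_j$. It equals $u_jq_j$ if $i=j$, it equals $u_j(q_j-p_{ij})$ if there is a link from $v_i$ to $v_j$, and it is 0 otherwise. Each sensor uses its best offer, so the total error reduction of a set $S$ is

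$$F(S)=\sum_{j=1}^n\ \max_{v_i\in S} g_{ij},$$

where an empty maximum is 0. The problem is to maximize $F(S)$ over the sets whose total cost $c(S)$ is at most a budget $B>0$.

The *residual error reduction* of a sensor $v_i$ with respect to a set $L$ is

$$R(L,v_i)=F(L\cup\{v_i\})-F(L)=\sum_{j=1}^n\max\Big\{0,\ g_{ij}-\max_{v_k\in L}g_{kj}\Big\}.$$

For every sensor $v$ and all sets $L$ and $S$, we have

$$0\le R(L,v)\le F(\{v\}),\qquad F(S)\le F(L)+\sum_{v\in S}R(L,v). \tag{1}$$

Both statements hold separately for each index $j$. An improvement on the best offer from $L$ is at most the new offer itself. The best offer from $S$ is at most the best offer from $L$ plus the improvement made by one member of $S$.

## III. Greedy Sensor Selection

In this section, we describe the algorithm of [1] and prove its approximation bound.

### A. The Algorithm

The *residual density* of a sensor $v$ with respect to $L$ is $R(L,v)/c(v)$. The algorithm is shown in Figure 1. Ties may be broken arbitrarily.

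```
Algorithm GreedySelect
begin
  L := empty set;
  while some v outside L has c(L) + c(v) <= B do
    among these v, add to L one that maximizes R(L,v)/c(v);
  return a set of largest F among L and
    the singletons {v} with c(v) <= B;
end
```

Fig. 1. The greedy algorithm of [1]

Let $\emptyset=L_0,L_1,\dots,L_k$ be the successive values of $L$, and write $F_i=F(L_i)$. It is convenient to let the algorithm spend its budget at unit speed, so that round $i$ occupies the time interval $[c(L_{i-1}),c(L_i))$. For $t$ in this interval, we set

$$L(t)=L_{i-1},\qquad \rho(t)=\frac{F_i-F_{i-1}}{c(L_i)-c(L_{i-1})}.$$

Thus, $\rho(t)$ is the residual density of the sensor being paid for at time $t$. For $t\ge c(L_k)$, we set $L(t)=L_k$ and $\rho(t)=0$. The greedy rule now reads

$$R(L(t),v)\le c(v)\,\rho(t)\qquad\text{whenever } 0\le t\le B-c(v). \tag{2}$$

Indeed, if $v\in L(t)$, the left side is 0. Otherwise $v$ fits, because $c(L(t))\le t$. The loop has therefore not ended, and it chooses a sensor at least as dense as $v$.

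### B. The Approximation Bound

*Theorem 1:* In the model of Section II, the greedy algorithm returns a set whose error reduction is at least $2/5$ of the optimum. In particular, it has approximation factor $(e-1)/(2e-1)$.

*Proof:* Let $O$ be an optimal set. We may assume that $|O|\ge2$ and $F(O)>0$, since otherwise the output is optimal. By (1), some sensor of $O$ has positive value, so we can scale $F$ to make the value of the output 1.

Let $a\ge b$ be the costs of the two costliest sensors of $O$, and let $o\in O$ have cost $a$. Put

$$f(t)=F(L(t)),\qquad r(t)=R(L(t),o).$$

The output is at least as good as $L_k$ and $\{o\}$, so $f$ and $r$ lie in $[0,1]$ by (1). Summing over the rounds gives

$$\int_0^B\!\rho\,dt=F_k\le1,\qquad \int_0^B\! f\rho\,dt=\sum_{i=1}^kF_{i-1}(F_i-F_{i-1})\le\sum_{i=1}^k\frac{F_i^2-F_{i-1}^2}{2}\le\frac12 . \tag{3}$$

The sensors of $O\setminus\{o\}$ cost at most $b$ each, and at most $B-a$ in total. Hence, for $0\le t\le B-b$, inequalities (1), (2) and $(1-f)(1-r)\ge0$ give

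$$F(O)\ \le\ f+r+(B-a)\rho\ \le\ 1+fr+(B-a)\rho . \tag{4}$$

We integrate (4) over $[0,B-b]$. Up to time $B-a$, we have $fr\le af\rho$ by (2). On the remaining interval, which has length $a-b$, we have $fr\le1$. By (3),

$$(B-b)\,F(O)\ \le\ (B-b)+\Big(\frac a2+(a-b)\Big)+(B-a)\ =\ 2(B-b)+\frac a2 .$$

Since $O$ is within the budget, $0<a\le B-b$. Therefore, $F(O)\le 5/2$. Finally, $2/5>(e-1)/(2e-1)$ because $e<3$. ■

We note that the product in (4) is the only real idea in the proof. With the trivial estimate $f+r\le2$ in its place, the same integration gives the factor $1/3$.

We further note that the sensor model enters only through (1). These inequalities hold for every monotone submodular function with $F(\emptyset)=0$, so Theorem 1 holds for all such functions. Sensors of cost zero may also be allowed, if they are selected first. Their rounds take no time and only remove nonnegative terms from the sums in (3), so the first equality of each chain there becomes an inequality.

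## IV. Related Work

The comparison of a greedy solution with a single item goes back to Wolsey [4], who proved a factor of about $0.357$. Khuller, Moss and Naor [5] proved $(1-1/e)/2$ for budgeted maximum coverage. They also stated the factor $1-1/\sqrt e\approx0.393$, but their argument for it has a gap, as explained in [6]. The factor $(e-1)/(2e-1)$ is due to Cohen and Katzir [2].

The closest proof of that factor is the one contained in [3, Lemmas 4 and 5]. It shares with ours the facts (1) and (2) and the device of setting one optimal item aside. It then proceeds in four steps:

1. It finds the first round in which an optimal item no longer fits, and treats separately the case in which there is no such round.
2. It reduces to the case in which the gap to a target value stays positive.
3. It shows that each round shrinks this gap by a factor that depends on the cost of the round.
4. It multiplies these factors and applies $1-x\le e^{-x}$.

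That proof is already fairly short. Ours replaces the four steps by one integration of (4), whose only inputs are the two sums in (3). It also gives a better constant.

The earlier proofs that we know to reach $2/5$, or even $1-1/\sqrt e$, are considerably more involved. Tang et al. [6] closed the gap in [5] and obtained $0.405$ by bounding a nonlinear program in seven variables. Feldman et al. [3] obtained $0.427$, and Kulik, Schwartz and Shachnai [7] gave an upper bound of $0.42945$. Baliga, Xie and Byju [8] recently determined the exact ratio for monotone submodular functions, about $0.42944$, with a computer-assisted proof. Theorem 1 does not improve on these constants. It does give a short proof of the bound stated in [5].

Several of our ingredients come from this literature. The inequalities (1) are standard for submodular functions [9]. Yaroslavtsev, Zhou and Avdiukhin [10] use the spent budget as a clock and set aside the costliest optimal item. They prove the factor $1/2$ for a different algorithm, which also tries to augment every greedy prefix. The version of their proof in [3, Theorem 7] sums over the rounds without a recurrence, but it relies on those augmented sets. Two distinguished optimal items are tracked in [6], and the two costliest missed items in [8]. Chakrabarty and Cote [11] average over greedy prefixes in the case of unit costs. To our knowledge, the new step here is to pass to the product $fr$ in (4) and bound its integral by (3).

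## V. Conclusion

In this paper, we gave an elementary proof of the approximation guarantee for greedy sensor selection in linked information networks. The proof bounds the optimum at each moment of the run and averages this bound until the second costliest optimal sensor would no longer fit. It needs no reduction to a coverage problem and no recurrence, and it establishes the factor $2/5$, which implies the factor $(e-1)/(2e-1)$ of [1].
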